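\documentclass[3p,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\biboptions{authoryear,round}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\Ndim}{\operatorname{Ndim}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\begin{frontmatter}
\title{The Natarajan Dimension of Homogeneous Multiclass Linear Predictors:
An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Natarajan dimension governs the learnability of classification
problems with finitely many labels. Liu and Li recently proved that, for
\(n,k\ge3\), it equals \(n(k-1)-1\) for homogeneous linear predictors on
\(\R^n\) with \(k\) pairwise distinct class weights. Their proof uses the
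face structure of polytopes and the degree of sphere maps. We give a short,
self-contained proof that needs only linear algebra and convex
combinations. The lower bound comes from an explicit list of polynomials,
and the upper bound from a minimal-support argument and the rank--nullity
theorem.
\end{abstract}
\begin{keyword}
Natarajan dimension \sep Multiclass linear predictors \sep Shattering
\sep Convexity
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:introduction}

This paper concerns the capacity of classifiers that choose among finitely
many labels. With two labels, the number of examples needed to learn a
hypothesis class is governed by its Vapnik--Chervonenkis
dimension~\citep{vapnik1971}. With more labels, the dimension defined by
\citet{natarajan1989} plays the same role: a class is learnable exactly
when this dimension is finite~\citep{bendavid1995}.

A homogeneous linear predictor with \(k\) labels has weights
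\(w_1,\ldots,w_k\in\R^n\) and returns, at \(x\in\R^n\), the first label
\(c\) for which \(w_c\cdot x\) is largest. The Natarajan dimension of these
predictors lies between \((n-1)(k-1)\) and
\(nk\)~\citep{daniely2012,shalevshwartz2014}. \citet{pan2026} obtained the
upper bound \(n(k-1)\) and treated the case \(n=2\). \citet{liu2026} then
showed that, for pairwise distinct weights and \(n,k\ge3\), the exact value
is \(n(k-1)-1\). Theirs is the only earlier proof we know. Its lower bound
computes the rank of a matrix attached to the edges of a polytope. Its
upper bound interpolates weights over a cube, excludes zeros on the
boundary by projection and induction on \(n\), constructs weights that
avoid all candidate labels (separately for \(k=3\) and \(k\ge4\)), and
computes the degree of a sphere map in two ways.

In this paper, we give a simpler proof of both bounds. For the lower bound,
we write down a shattered set of polynomials, for which the weights can be
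found one class at a time. For the upper bound, we consider the linear map
that records the score difference between the two candidate labels at each
of \(m\) shattered points. Averaging shows that this map is onto \(\R^m\),
and a minimal-support argument shows that its kernel is nonzero. Its domain
has dimension \(n(k-1)\), so \(m<n(k-1)\). The proof uses no polytope
theory, algebraic topology, induction on \(n\), or case distinction
on~\(k\).

We keep several ideas of \citet{liu2026}. In the lower bound, we follow
them in perturbing weights on a moment curve to break two-way ties. In the
upper bound, we use their comparison map, their averaging of realizing
weights, and the tie-breaking rescaling from the proof of their Lemma~2.
The rest of that lemma is replaced by a weaker property with a one-line
witness. Describing linear functionals on the moment curve by polynomials
is a classical device~\citep{ziegler1995}. Our minimal-support argument is
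an analogue of a known fact about linear complementarity: a matrix whose
principal submatrices are all semipositive is strictly
semimonotone~\citep{cottle1980,cottle1992}. No result from these works is
assumed below.

Section~\ref{sec:preliminaries} gives the definitions and the theorem.
Section~\ref{sec:lower} contains the lower bound, Section~\ref{sec:upper}
the upper bound, and Section~\ref{sec:conclusion} a closing remark.

\section{Preliminaries}\label{sec:preliminaries}

This section fixes notation, records one fact about convex sets, and states
the theorem. We write \([k]=\{1,\ldots,k\}\).

\subsection{Natarajan dimension}

\begin{definition}[Shattering and Natarajan dimension]
A class \(\mathcal H\subseteq[k]^{\mathcal X}\) shatters the points
\(x_1,\ldots,x_m\in\mathcal X\) if there are \emph{candidate labels}
\(a_i<b_i\) in \([k]\), \(i\in[m]\), with the following property: for each
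\(B\subseteq[m]\), some \(h\in\mathcal H\) has \(h(x_i)=b_i\) for
\(i\in B\) and \(h(x_i)=a_i\) for \(i\notin B\). The Natarajan dimension
\(\Ndim(\mathcal H)\) is the supremum of the sizes of shattered sets.
\end{definition}

\subsection{Homogeneous multiclass linear predictors}

\begin{definition}[Linear predictors]
For \(w=(w_1,\ldots,w_k)\in(\R^n)^k\) and \(x\in\R^n\), the \emph{score} of
label \(c\) is \(w_c\cdot x\). Let \(M_w(x)\) be the set of labels of
largest score, and put \(h_w(x)=\min M_w(x)\). We study the class
\[
\mathcal H_\Psi=\{h_w: w_1,\ldots,w_k\text{ are pairwise distinct}\}.
\]
\end{definition}

Subtracting \(w_1\) from every weight affects neither \(h_w\) nor
distinctness, so weights may be taken in
\[
V=\{v\in(\R^n)^k:v_1=0\},\qquad \dim V=n(k-1).
\]
Strict inequalities survive small perturbations. Hence, for fixed \(w\)
and \(x\),
\begin{equation}\label{eq:stable}
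M_{w'}(x)\subseteq M_w(x)\quad\text{for all \(w'\) close enough to \(w\).}
\end{equation}

\subsection{Convex sets and orthants}

A closed orthant of \(\R^d\) is a set
\(\{z:s_jz_j\ge0\text{ for all }j\in[d]\}\) with \(s\in\{-1,+1\}^d\).
The next lemma is folklore.

\begin{lemma}\label{lem:orthants}
A convex set \(K\subseteq\R^d\) that meets every closed orthant contains
the origin.
\end{lemma}

\begin{proof}
The case \(d=0\) is trivial. For \(d\ge1\), fix \(s_1,\ldots,s_{d-1}\) and
take a point of \(K\) in each of the two orthants with these signs. The
segment joining them contains a point with \(z_d=0\). Thus the convex set
\(K\cap\{z_d=0\}\) meets every closed orthant of \(\R^{d-1}\), and
induction on \(d\) applies.
\end{proof}

\subsection{Main result}

\begin{theorem}[\citealp{liu2026}]\label{thm:main}
If \(n\ge3\) and \(k\ge3\), then \(\Ndim(\mathcal H_\Psi)=n(k-1)-1\).
\end{theorem}

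The two inequalities are Propositions~\ref{prop:lower}
and~\ref{prop:upper}.

\section{A lower bound}\label{sec:lower}

In this section, we identify \(x=(\xi_0,\ldots,\xi_{n-1})\in\R^n\) with the
polynomial \(x(t)=\sum_j\xi_jt^j\) of degree less than \(n\).

\begin{proposition}[Lower bound]\label{prop:lower}
If \(n,k\ge3\), then \(\Ndim(\mathcal H_\Psi)\ge n(k-1)-1\).
\end{proposition}

Step~1 lists, for each label \(c\ge2\), linearly independent points at
which \(c\) shares the largest score with exactly one other label, smaller
than \(c\). Step~2 breaks these ties as desired by adjusting the weights in
increasing order of \(c\).

\begin{proof}
\emph{Step 1: the points and their candidate labels.}
Let \(u_1=0\) and \(u_c=(1,c,\ldots,c^{n-1})\) for \(2\le c\le k\). These
weights are pairwise distinct. At \(x\), label \(1\) has score \(0\) and
label \(c\ge2\) has score \(x(c)\). For \(2\le c\le k\), let \(S_c\)
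consist of the polynomials
\begin{align*}
p_{c,j}(t)&=-t^j(t-c)^2 &&(0\le j\le n-3),\\
q_c(t)&=(t-c)-2(t-c)^2,\\
r_c(t)&=1-(t-c)(t-c+1) &&(\text{omitted when }c=2).
\end{align*}
They are linearly independent. Indeed, in a vanishing linear combination,
the value at \(c\) shows that \(r_c\) does not occur, the derivative at
\(c\) then shows that \(q_c\) does not occur, and the \(p_{c,j}\) have
distinct degrees.

On \(\{2,\ldots,k\}\), the polynomials \(p_{c,j}\) and \(q_c\) vanish at
\(c\) and are negative elsewhere, while \(r_c\) equals \(1\) at \(c-1\) and
\(c\) and is negative elsewhere. So, with \(a(p_{c,j})=a(q_c)=1\) and
\(a(r_c)=c-1\),
\begin{equation}\label{eq:ties}
M_u(x)=\{a(x),c\}\quad\text{and}\quad a(x)<c\qquad(x\in S_c).
\end{equation}
In particular, the sets \(S_c\) are disjoint, and their union \(S\) has
\((n-1)+n(k-2)=n(k-1)-1\) points. We take \(a(x)\) and \(c\) as the
candidate labels of \(x\in S_c\).

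\emph{Step 2: breaking the ties.}
Let \(\sigma:S\to\{-1,+1\}\) be arbitrary. Put \(z_1=0\) and, for
\(c=2,\ldots,k\) in turn, choose \(z_c\in\R^n\) with
\[
z_c\cdot x=z_{a(x)}\cdot x+\sigma(x)\qquad(x\in S_c).
\]
This is possible because \(z_{a(x)}\) has already been chosen and \(S_c\)
is linearly independent. Let \(w=u+\varepsilon z\). For small
\(\varepsilon>0\), the weights \(w_c\) are pairwise distinct, and
\eqref{eq:stable} and~\eqref{eq:ties} give
\[
M_w(x)\subseteq\{a(x),c\},\qquad
(w_c-w_{a(x)})\cdot x=\varepsilon\sigma(x)
\]
for all \(c\ge2\) and \(x\in S_c\). Thus \(h_w(x)=c\) if \(\sigma(x)=+1\),
and \(h_w(x)=a(x)\) if \(\sigma(x)=-1\). Hence \(S\) is shattered.
\end{proof}

\begin{example}[The case \(n=k=3\)]
Here \(u_1=0\), \(u_2=(1,2,4)\), and \(u_3=(1,3,9)\). The five shattered
points are as follows.
\begin{center}
\begin{tabular}{cccc}
\toprule
Polynomial & Point & Scores under \(u\) & Candidates\\
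\midrule
\(p_{2,0}\) & \((-4,4,-1)\) & \((0,0,-1)\) & \(\{1,2\}\)\\
\(q_2\) & \((-10,9,-2)\) & \((0,0,-1)\) & \(\{1,2\}\)\\
\(p_{3,0}\) & \((-9,6,-1)\) & \((0,-1,0)\) & \(\{1,3\}\)\\
\(q_3\) & \((-21,13,-2)\) & \((0,-3,0)\) & \(\{1,3\}\)\\
\(r_3\) & \((-5,5,-1)\) & \((0,1,1)\) & \(\{2,3\}\)\\
\bottomrule
\end{tabular}
\end{center}
\end{example}

\section{An upper bound}\label{sec:upper}

Throughout this section, \(\mathcal H_\Psi\) shatters \(x_1,\ldots,x_m\)
with candidate labels \(a_i<b_i\). Define the linear comparison map
\[
T=(\rho_1,\ldots,\rho_m):V\to\R^m,\qquad
\rho_i(v)=(v_{b_i}-v_{a_i})\cdot x_i,
\]
and let
\[
C_i=\{v\in V:(v_{b_i}-v_c)\cdot x_i>0\text{ for all }c\ne b_i\}
\]
be the set of weights for which \(b_i\) is the unique maximizer at \(x_i\).
The set \(C_i\) is closed under sums and positive multiples, and
\(\rho_i>0\) on \(C_i\).

\subsection{Prescribed winners and ties}

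We first make \(b_i\) the unique maximizer at any chosen points, while the
two candidates have equal scores at all the other points. The resulting
weights need not be pairwise distinct.

\begin{lemma}\label{lem:ties}
For every \(I\subseteq[m]\), there is \(v\in V\) such that \(v\in C_i\) for
\(i\in I\) and \(\rho_i(v)=0\) for \(i\notin I\).
\end{lemma}

\begin{proof}
Given \(B\subseteq[m]\), choose \(w\in V\) with \(h_w(x_i)=b_i\) for
\(i\in B\) and \(h_w(x_i)=a_i\) for \(i\notin B\). Define \(v^B\in V\) by
\(v^B_c=(1-\varepsilon c)w_c\). By~\eqref{eq:stable}, we can take
\(0<\varepsilon<1/k\) so small that \(M_{v^B}(x_i)\subseteq M_w(x_i)\) for
all \(i\). If \(h_w(x_i)=1\), all scores at \(x_i\) are nonpositive and
remain so, and label \(1\) is still a maximizer. If \(h_w(x_i)>1\), the
labels in \(M_w(x_i)\) share a positive score, so the smallest of them,
\(h_w(x_i)\), becomes the unique maximizer. Therefore
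\begin{equation}\label{eq:signs}
v^B\in C_i\quad(i\in B),\qquad \rho_i(v^B)\le0\quad(i\notin B).
\end{equation}

By~\eqref{eq:signs}, the convex hull of \(\{v^B:B\supseteq I\}\) lies in
\(C_i\) for each \(i\in I\), and its image under the linear map
\((\rho_i)_{i\notin I}\) meets every closed orthant. By
Lemma~\ref{lem:orthants}, this image contains the origin.
\end{proof}

\subsection{Minimal support and the kernel of the comparison map}

\begin{proposition}[Upper bound]\label{prop:upper}
If \(n\ge1\) and \(k\ge3\), then \(\Ndim(\mathcal H_\Psi)\le n(k-1)-1\).
\end{proposition}

The aim is to find a nonzero vector in \(\ker T\). Step~1 gives a nonzero
vector that has nonnegative comparisons and lies in no \(C_i\). Step~2
shows that, as long as some comparison is positive, the number of positive
comparisons can be reduced without losing these properties.

\begin{proof}
By Lemma~\ref{lem:ties} with \(I=\{i\}\), the image of \(T\) contains a
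positive multiple of the \(i\)-th standard basis vector, for each \(i\).
Hence \(T\) is onto, and
\[
m=n(k-1)-\dim\ker T.
\]
It therefore suffices to find an element of \(\ker T\) in the set
\[
N=\{u\in V\setminus\{0\}:\rho_i(u)\ge0\text{ and }u\notin C_i
\text{ for all }i\in[m]\}.
\]

\emph{Step 1: the set \(N\) is nonempty.}
Choose pairwise distinct weights \(w\) with \(h_w(x_i)=a_i\) for all \(i\),
and put
\[
y=w_1-w_2\ne0,\qquad u=(0,y,\ldots,y)\in V.
\]
If \(a_i=1\), then \(\rho_i(u)=(w_1-w_2)\cdot x_i\ge0\), because
\(h_w(x_i)=1\). If \(a_i>1\), then \(\rho_i(u)=0\). Since \(b_i\ge2\) and
\(k\ge3\), some other label has the same weight as \(b_i\) in \(u\), so
\(u\notin C_i\). Thus \(u\in N\).

\emph{Step 2: an element of minimal support lies in the kernel.}
Now choose \(u\in N\) for which \(I=\{i:\rho_i(u)>0\}\) has the fewest
elements, and suppose that \(I\ne\varnothing\). Take \(v\) from
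Lemma~\ref{lem:ties} for this \(I\), and set
\[
\lambda=\min_{i\in I}\frac{\rho_i(u)}{\rho_i(v)}>0,\qquad
u'=u-\lambda v.
\]
Then \(\rho_i(u')\ge0\) for all \(i\), with equality for every
\(i\notin I\) and for at least one \(i\in I\). For \(i\notin I\), we have
\(u'\notin C_i\) because \(\rho_i(u')=0\). For \(i\in I\), we have
\(u'\notin C_i\cup\{0\}\), since otherwise \(v\in C_i\) would give
\(u=u'+\lambda v\in C_i\). As \(I\ne\varnothing\), this also shows that
\(u'\ne0\). So \(u'\) belongs to \(N\) and has fewer positive comparisons
than \(u\), a contradiction. Hence \(I=\varnothing\), that is, \(Tu=0\).
\end{proof}

\begin{example}[The role of distinct weights]
Distinctness was used only to ensure \(y\ne0\) in Step~1, but it cannot
simply be dropped. Let \(k=3\), and let \(e_1,\ldots,e_n\) be the standard
basis of \(\R^n\). Give \(e_j\) the candidates \(\{1,2\}\) and \(-e_j\) the
candidates \(\{1,3\}\). The weights \(w_1=0\), \(w_2\in\{0,1\}^n\),
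\(w_3\in\{0,-1\}^n\) realize all candidate labelings of these
\(2n=n(k-1)\) points. Step~1 fails here because the constant labeling \(1\)
forces \(w_1=w_2=w_3\).
\end{example}

\section{Conclusion}\label{sec:conclusion}

We have given an elementary proof of the formula
\(\Ndim(\mathcal H_\Psi)=n(k-1)-1\) of \citet{liu2026} for all
\(n,k\ge3\). The proof also explains why the dimension is one less than the
number of free parameters: for every shattered set, some nonzero element of
\(V\) gives the two candidate labels equal scores at all of its points.

\end{document}
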